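# Mixing of Hammerstein System Data and the Smoothness of the Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—We examine when the input-output data of a Hammerstein system with iid input and independent iid noise are strongly mixing. The nonlinear characteristic is bounded and otherwise arbitrary, so the inner signal may be discrete. The data are strongly mixing for every stable linear subsystem if and only if the noise has finite Fisher information. If the impulse response is in $\ell^p$, $1\le p\le2$, and the square root of the noise density has $p$ derivatives in an $L_2$ sense, strong mixing is equivalent to compactness of the Hankel operator of the subsystem. For $p=2$ we also find the exact order of the mixing coefficients. The order of smoothness $p$ cannot be lowered: for a relay characteristic and suitable rougher noise, an $\ell^p$ subsystem with a continuous transfer function can give data that are not mixing. The main tool is a dimension-free bound on the maximal correlation between a vector of independent bounded variables and its noisy linear image.**

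***Index Terms*—Hammerstein system, dependent data, strong mixing, maximal correlation, Fisher information, Hankel operator.**

## I. Introduction

This paper concerns the dependence in data generated by a Hammerstein system, i.e., by a memoryless nonlinearity followed by a linear dynamic subsystem. Nonparametric theory for time series, including the nearest neighbor results of [2], [20], usually starts from a mixing assumption. Greblicki and Pawlak [7] analyze the nearest neighbor estimate of the nonlinearity without one, and give two reasons. First, the known conditions for a linear process to be mixing demand much more than stability. Second, a relay followed by a first order autoregression produces a Bernoulli convolution, which need not be strongly mixing [1].

Both reasons refer to the noise-free signal, whereas what is recorded is the input together with the noisy output. We therefore ask *how smooth the noise must be for the recorded data to be mixing*. For a bounded nonconstant characteristic we obtain three results.

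1. All stable subsystems give strongly mixing data if and only if the noise has finite Fisher information (Theorem 2).
2. For impulse responses in $\ell^p$, $1\le p\le 2$, and noise with $p$ derivatives in the sense of (4) below, the data are strongly mixing if and only if the Hankel operator is compact (Theorem 3).
3. For integer-valued characteristics, such as a relay, the number $p$ of derivatives cannot be reduced (Theorem 4 and Example 3).

The obstruction in the last result is arithmetic. By reducing the output modulo a small step, an observer removes the lattice part of the impulse response. What remains can have a large Hankel norm even though the response itself has a small one.

The classical conditions for non-Gaussian linear processes [6], [14], [18] are only sufficient. They assume a regular innovation density, and for coefficients decaying like $k^{-\gamma}$ they require at least $\gamma>3/2$. For Gaussian sequences there is the characterization of Helson and Sarason [8], which can be phrased as compactness of a Hankel operator [12]. Theorem 3 is a counterpart of it for noisy data with arbitrary bounded innovations, and Theorem 4 shows a limitation that has no Gaussian analogue. The role of Fisher information recalls Shepp's theorem on translates of an iid sequence [17].

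Our proofs rest on a maximal correlation inequality (Theorem 1). For Gaussian noise it can be deduced from the tensorization theorem in [19] and data processing; see [10] for bounds based on the Poincaré constant. Peyre [13] bounds maximal correlations by operator norms, starting from pairwise bounds that are uniform over conditionings. Here the inputs may be discrete, the noise density may vanish or have cusps, and only $L_2$ estimates on that density are needed.

Section II states the problem and Section III proves the inequality. Section IV treats stable subsystems and Section V the Hankel criterion. Section VI gives examples. Auxiliary lemmas are in the appendices.

## II. The Mixing Problem

The system is
$$
Y_t=\sum_{k=0}^\infty\lambda_kV_{t-k}+\varepsilon_t,\qquad V_t=m(U_t),\qquad t\in\mathbb Z. \tag{1}
$$
The input $\{U_t\}$ is iid, $m$ is Borel, $EV_t=0$ and $0<v^2=EV_t^2<\infty$. The noise $\{\varepsilon_t\}$ is iid and independent of the input, with zero mean and variance $\sigma^2\in[0,\infty)$. We assume $\lambda\in\ell^2$, put $\lambda_k=0$ for $k<0$, and call the subsystem stable if $\lambda\in\ell^1$. These assumptions hold throughout.

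For $T\subset\mathbb Z$, let $\mathcal F_T$ be generated by the data $(U_t,Y_t)$, $t\in T$. For $n\ge1$, let
$$
\alpha(n)=\sup\left\{|P(D\cap D')-P(D)P(D')|:\ D\in\mathcal F_{(-\infty,-n]},\ D'\in\mathcal F_{[0,\infty)}\right\}.
$$
Let $\rho(n)$ be the supremum of correlations between square integrable variables measurable with respect to the same two $\sigma$-fields. Let $\rho^*(n)$ be the analogous supremum over all pairs $\mathcal F_T,\mathcal F_{T'}$ with $\operatorname{dist}(T,T')\ge n$. Then $4\alpha(n)\le\rho(n)\le\rho^*(n)\le1$, see [5]. The data are strongly mixing, $\rho$-mixing or $\rho^*$-mixing if the corresponding coefficient tends to zero.

Since the input is observed, the variables
$$
R_i=Y_i-\sum_{k=0}^i\lambda_kV_{i-k}=\sum_{j\ge1}\lambda_{i+j}V_{-j}+\varepsilon_i,\qquad i\ge0, \tag{2}
$$
are $\mathcal F_{[0,\infty)}$-measurable. This leads to the Hankel matrices
$$
H_n=(\lambda_{i+j})_{i\ge0,\,j\ge n},\qquad h_n=\|H_n\|\in[0,\infty],
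$$
where $\|\cdot\|$ is the operator norm on $\ell^2$. As $H_n$ is $H_1$ with finitely many columns deleted, $H_1$ is compact if and only if $h_n\to0$. With $\Lambda(z)=\sum_k\lambda_kz^k$ and any polynomial $Q$ of degree less than $n$,
$$
\Big(\sum_{k\ge n}\lambda_k^2\Big)^{1/2}\le h_n\le\operatorname*{ess\,sup}_{|z|=1}|\Lambda(z)-Q(z)|. \tag{3}
$$
Indeed, the left side is the norm of a row of $H_n$, and $H_n$ is a submatrix of the matrix of multiplication by $\Lambda-Q$. In particular, $h_n\le\sum_{k\ge n}|\lambda_k|$.

The Fisher information of the noise is $J=\int g'^2/g$ if the noise has an absolutely continuous density $g$, and $J=\infty$ otherwise. Write $q=\sqrt g$. As is well known, $J<\infty$ if and only if $q$ has a weak derivative in $L_2$, and then $J=4\|q'\|_2^2$. For $1\le p\le2$, we call the noise *$p$-smooth* if $J<\infty$ and, for some $L$,
$$
\|q'(\cdot+b)-q'\|_2\le L|b|^{p-1}\quad\text{for all real }b. \tag{4}
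$$
Thus 1-smooth means $J<\infty$, and 2-smooth means $q''\in L_2$. Gaussian and logistic noise are 2-smooth, Laplace noise is $3/2$-smooth, and uniform noise has $J=\infty$.

We write $|c|$ for the Euclidean norm of a vector and $\|\xi\|_2=(E\xi^2)^{1/2}$ for a random variable. For a matrix $A=(a_{ij})$, put
$$
A^{(p)}=(|a_{ij}|^p),\qquad \kappa_p(A)=\|A\|+\|A^{(p)}\|.
$$
The letter $C$ denotes constants that may change from line to line.

## III. Maximal Correlation Inequality

### A. A Static System

We use the Efron–Stein inequality [3, Theorem 3.1] in two forms. If $G$ is a square integrable function of independent variables, then
$$
\operatorname{var}G\le\frac12\sum_iE(G-G^i)^2,\qquad \operatorname{var}G\le\sum_iE(G-G_i)^2.
$$
Here $G^i$ is obtained by resampling the $i$th variable, and $G_i$ is any function of the remaining variables.

**Theorem 1:** Let the noise be $p$-smooth. Let $X$ be a finite vector of independent variables with $|X_j|\le M$, independent of $\varepsilon=(\varepsilon_1,\dots,\varepsilon_N)$. Then, for every matrix $A$ of matching size and every bounded Borel function $\phi$,
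$$
\operatorname{var}E\{\phi(AX+\varepsilon)\mid X\}\le C^2\kappa_p^2(A)\,E\phi^2(AX+\varepsilon), \tag{5}
$$
where $C$ depends only on $M$, $p$ and $g$.

*Proof:* The left side never exceeds $E\phi^2(AX+\varepsilon)$. We may therefore assume that
$$
2M\|A\|\le1,\qquad 4M^2\|A\|^2\|q'\|_2^2\le1/2 .
$$
Let $f_x$ be the density of $Ax+\varepsilon$ and let $F(x)=\int\phi f_x$. Moments under $f_x$ carry the subscript $x$.

*Step 1: reduction to bounded scores.* For $x,x'\in[-M,M]^{\dim X}$ differing in one coordinate, define
$$
\theta_{x,x'}=\frac{f_{x'}-f_x}{f_{x'}+f_x},\qquad \Gamma(x,x')=\operatorname{cov}_x[\phi,\theta_{x,x'}],
$$
with $0/0=0$. Since $\int\theta_{x,x'}(f_x+f_{x'})=0$,
$$
\tau:=\int\theta_{x,x'}f_{x'}=-\int\theta_{x,x'}f_x=\frac12\int\frac{(f_{x'}-f_x)^2}{f_{x'}+f_x}.
$$
The squared Hellinger distance is subadditive over product measures, so
$$
0\le\tau\le\int\big(\sqrt{f_{x'}}-\sqrt{f_x}\big)^2\le\|q'\|_2^2\,|A(x'-x)|^2\le\frac12 .
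$$
Expanding $F(x')-F(x)=\int\phi\,\theta_{x,x'}(f_x+f_{x'})$ into covariances and products of means gives
$$
(1-\tau)\big(F(x')-F(x)\big)=\Gamma(x,x')-\Gamma(x',x). \tag{6}
$$
Let $X'$ be an independent copy of $X$, and let $X^j$ be $X$ with $X_j$ replaced by $X_j'$. The pair $(X,X^j)$ is exchangeable. Hence (6) and the Efron–Stein inequality yield
$$
\operatorname{var}F(X)\le8\,E\sum_j\Gamma^2(X,X^j). \tag{7}
$$

Now fix $X$ and $X'$, and write $\theta_j=\theta_{X,X^j}$. We shall show that, for every vector $c$,
$$
\operatorname{var}_X\Big[\sum_jc_j\theta_j\Big]\le C^2\kappa_p^2(A)\,|c|^2. \tag{8}
$$
Taking $c_j=\Gamma(X,X^j)$ and applying the Cauchy–Schwarz inequality, we then get $\sum_j\Gamma^2(X,X^j)\le C^2\kappa_p^2(A)\operatorname{var}_X\phi$. Together with (7), this proves (5).

*Step 2: proof of (8).* Put $b_{ij}=a_{ij}(X_j'-X_j)$ and $B=(b_{ij})$. Then $|b_{ij}|\le1$ and $\kappa_p(B)\le C\kappa_p(A)$. Evaluated at $AX+\varepsilon$,
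$$
\theta_j=\Theta\Big(\prod_ir_{ij}^2\Big),\qquad r_{ij}=\frac{q(\varepsilon_i-b_{ij})}{q(\varepsilon_i)},\qquad\Theta(z)=\frac{z-1}{z+1}.
$$
Let $\theta_{ij}$ be the same expression with the $i$th factor omitted. It is independent of $\varepsilon_i$. With $Z_i=-q'(\varepsilon_i)/q(\varepsilon_i)$, Lemmas 2 and 3 in Appendix A give
$$
\|\theta_j-\theta_{ij}\|_2\le C|b_{ij}|,\qquad
\big\|\theta_j-\theta_{ij}-(1-\theta_{ij}^2)\,b_{ij}Z_i\big\|_2\le C|b_{ij}|^p. \tag{9}
$$
By the second bound and the independence of $Z_i$ and $(\theta_{ij})_j$,
$$
\Big\|\sum_jc_j(\theta_j-\theta_{ij})\Big\|_2\le\|q'\|_2\Big\|\sum_jb_{ij}c_j(1-\theta_{ij}^2)\Big\|_2+C\sum_j|b_{ij}|^p|c_j|.
$$
By the first bound in (9), replacing $\theta_{ij}^2$ with $\theta_j^2$ on the right costs at most $C\sum_jb_{ij}^2|c_j|$, and $b_{ij}^2\le|b_{ij}|^p$. Let $\tilde c_j=c_j(1-\theta_j^2)$. This random vector does not depend on the index $i$, and $|\tilde c|\le|c|$. We have shown that
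$$
\Big\|\sum_jc_j(\theta_j-\theta_{ij})\Big\|_2\le\|q'\|_2\,\|(B\tilde c)_i\|_2+C\sum_j|b_{ij}|^p|c_j|.
$$
The sum over $i$ of the squared right sides is at most $C(\|B\|+\|B^{(p)}\|)^2|c|^2$. The second form of the Efron–Stein inequality, applied to the noise variables, now gives (8). ■

### B. The Dynamic System

Denote the whole input sequence by $U$.

**Lemma 1:** Let $m$ be bounded and let the noise be $p$-smooth. Let $T,I\subset\mathbb Z$ be disjoint and let $A=(\lambda_{t-s})_{t\in T,\,s\in I}$. Then, for every $\xi\in L_2(\mathcal F_T)$,
$$
\big\|E\{\xi\mid U\}-E\{\xi\mid U_s,\ s\notin I\}\big\|_2\le C\kappa_p(A)\|\xi\|_2,
$$
with $C$ as in Theorem 1.

*Proof:* By density, we may assume that $\xi$ is a bounded function of finitely many pairs $(U_t,Y_t)$, $t\in T$. Take a finite $I_0\subset I$ and condition on $U_s$, $s\notin I_0$. Then $\xi=\phi(A_0X+\varepsilon)$, where $X=(V_s)_{s\in I_0}$ and $A_0$ is a finite submatrix of $A$. Since $\kappa_p(A_0)\le\kappa_p(A)$, integrating (5) gives the claim with $I_0$ in place of $I$.

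As $I_0\uparrow I$, the projections $E\{\cdot\mid U_s,s\notin I_0\}$ converge strongly to $E\{\cdot\mid U_s,s\notin I\}$ on $L_2(U)$. This is because they eventually agree on every function of finitely many inputs. ■

## IV. Stable Subsystems

**Theorem 2:** Let $m$ be bounded.

(a) If $J<\infty$, every stable subsystem gives $\rho^*$-mixing data, and
$$
\rho^*(2n)\le C\sum_{k\ge n}|\lambda_k|,
$$
where $C$ depends only on $\sup|m|$ and $g$.

(b) If $J=\infty$, there is a positive nonincreasing $\lambda\in\ell^1$ for which $\alpha(n)=1/4$ for all $n$.

*Proof:* (a) Let $\operatorname{dist}(T,T')\ge2n$, and let $\xi\in L_2(\mathcal F_T)$ and $\eta\in L_2(\mathcal F_{T'})$ have zero mean and unit variance. Put $\bar\xi=E\{\xi\mid U\}$ and $\bar\eta=E\{\eta\mid U\}$. Given $U$, the variables $\xi$ and $\eta$ are independent, so $E\xi\eta=E\bar\xi\bar\eta$.

Let $\xi_0$ be the conditional mean of $\xi$ given the inputs at distance less than $n$ from $T$, and define $\eta_0$ likewise. The two sets of inputs are disjoint, so $E\xi_0\eta_0=0$ and
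$$
E\xi\eta=E(\bar\xi-\xi_0)\bar\eta+E\xi_0(\bar\eta-\eta_0).
$$
Apply Lemma 1 with $p=1$ and $I=\{s:\operatorname{dist}(s,T)\ge n\}$. All absolute row and column sums of $A$ are at most $\sum_{k\ge n}|\lambda_k|$, so Schur's test gives $\kappa_1(A)\le2\sum_{k\ge n}|\lambda_k|$. This bounds $\|\bar\xi-\xi_0\|_2$. The same bound holds for $\|\bar\eta-\eta_0\|_2$, and (a) follows.

(b) By Huber's theorem [9, Section 4.4], $J$ is the supremum of $(E\phi'(\varepsilon_0))^2/E\phi^2(\varepsilon_0)$ over compactly supported $C^1$ functions with a positive denominator. After mollifying and rescaling, we thus find smooth compactly supported $\phi_k$ with
$$
E\phi_k'(\varepsilon_0)=1,\qquad\|\phi_k(\varepsilon_0)\|_2\le k^{-2}.
$$
Put $a_k=1/k$, and take $N_k\ge k$ so large that the second term in (15) is at most $1/k$. Let $b^k_l=a_k/N_k$ for $1\le l<3N_k$, and $b^k_l=0$ otherwise. The $\ell^1$ norm of $b^k$ is at most $3/k$, and (14) holds trivially. Lemma 4 in Appendix B, applied with the $\ell^1$ norm, gives the required $\lambda$. It is positive and nonincreasing by construction. ■

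**Corollary 1:** Let $m$ be bounded, $J<\infty$ and $\lambda\in\ell^1$. For every $\varphi$ with $E\varphi(U_0,Y_0)=0$ and $E\varphi^2(U_0,Y_0)<\infty$, the sum $n^{-1/2}\sum_{t=1}^n\varphi(U_t,Y_t)$ has a normal, possibly degenerate, limit law.

*Proof:* By [4], a strictly stationary, centered, square integrable $\rho^*$-mixing sequence has a continuous spectral density, and it obeys the central limit theorem if that density is positive at the origin. If the density vanishes there, the variance of the normalized sum tends to zero. ■

## V. The Hankel Criterion

We now drop stability.

**Theorem 3:** For every system (1) there is a $c>0$ such that
$$
\alpha(n)\ge c\min(h_n,1)\quad\text{for all }n. \tag{10}
$$
If $m$ is bounded and the noise is $p$-smooth, then
$$
\rho(n)\le C\Big(h_n+\sum_{k\ge n}|\lambda_k|^p\Big). \tag{11}
$$
If, in addition, $\lambda\in\ell^p$, then strong mixing, $\rho$-mixing and compactness of $H_1$ are equivalent.

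*Proof:* For (11), apply Lemma 1 with $T=[0,\infty)$ and $I=(-\infty,-n]$. The matrix $A$ is then $H_n$, and $\|A^{(p)}\|\le\sum_{k\ge n}|\lambda_k|^p$ by Schur's test. Let $\xi\in L_2(\mathcal F_T)$ and $\eta\in L_2(\mathcal F_I)$ be centered. As before, $E\xi\eta=E\bar\xi\bar\eta$. Now $\bar\eta$ depends only on $U_s$, $s\in I$, so it is orthogonal to $E\{\xi\mid U_s,s\notin I\}$. This gives (11).

For (10), we may assume $h_n>0$. Take a finitely supported unit vector $y$ with $H_n^{\mathsf T}y\ne0$, and put $x_j=\sum_iy_i\lambda_{i+j}$. Let $\xi$ and $\eta$ be $\sum_{j\ge n}x_jV_{-j}$ and $\sum_iy_iR_i$, respectively, each scaled to unit variance. By (2), $\eta=r\xi+\zeta$, where $\zeta$ is independent of $\xi$ and
$$
r=\frac{v\,|H_n^{\mathsf T}y|}{\big(v^2|H_1^{\mathsf T}y|^2+\sigma^2\big)^{1/2}}\in(0,1].
$$
If $h_1<\infty$, then $\sup_yr\ge vh_n/(v^2h_1^2+\sigma^2)^{1/2}$. If $h_1=\infty$, then $\sup_yr=1$, because $|H_1^{\mathsf T}y|^2\le|H_n^{\mathsf T}y|^2+n\sum_k\lambda_k^2$. It therefore suffices to bound $\alpha(n)$ below by a fixed multiple of $r$.

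Choose $t\in(0,1]$ such that $\psi(u)=\log Ee^{iuV_0/v}$ is defined on $[-2t,2t]$ and satisfies $|\psi''+1|\le1/2$ there. Write $\xi=\sum_j\beta_jV_{-j}/v$ with $\sum_j\beta_j^2=1$. Then $\Psi(u)=\sum_j\psi(\beta_ju)$ is a logarithm of $Ee^{iu\xi}$, and $\operatorname{Re}\Psi''\le-1/2$ on $[-2t,2t]$. Hence
$$
\Delta=\Psi(t+tr)-\Psi(t)-\Psi(tr)\quad\text{satisfies}\quad\operatorname{Re}\Delta\le-t^2r/2 .
$$
Both $|Ee^{it\xi}|$ and $|Ee^{it\eta}|$ are at least $1-t^2/2\ge1/2$. Therefore
$$
\big|Ee^{it(\xi+\eta)}-Ee^{it\xi}Ee^{it\eta}\big|=\big|Ee^{it\xi}Ee^{it\eta}\big|\,\big|e^\Delta-1\big|\ge t^2r/16 .
$$
The left side is at most $16\alpha(n)$ by the covariance inequality for complex variables of modulus at most one [5]. This proves (10). The equivalence follows from (10) and (11). ■

For $p=2$, the first inequality in (3) gives the exact order of the coefficients.

**Corollary 2:** Let $m$ be bounded and let the noise be 2-smooth. For every $\lambda\in\ell^2$, both $\alpha(n)$ and $\rho(n)$ lie between two positive constant multiples of $\min(h_n,1)$.

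One might expect finite Fisher information to suffice in Corollary 2, with the term $\sum|\lambda_k|^p$ in (11) being an artifact of the proof. The next theorem shows otherwise. Let $\chi(\omega)=Ee^{i\omega\varepsilon_0}$. Put $w_p(\omega)=\omega^p$ for $p<2$, and $w_2(\omega)=\omega^2/\log\omega$.

**Theorem 4:** Let $m$ be integer-valued and let $1<p\le2$. If
$$
\limsup_{\omega\to\infty}w_p(\omega)|\chi(\omega)|=\infty, \tag{12}
$$
then there is a $\lambda\in\ell^p$ whose transfer function $\Lambda$ is a uniform limit of polynomials on $|z|=1$, and for which $\alpha(n)=1/4$ for all $n$. In particular, $H_1$ is compact and the data are not strongly mixing.

*Proof:* Let $\omega\to\infty$ along a sequence on which $K=w_p(\omega)|\chi(\omega)|\to\infty$. We suppress the index of the sequence. Put
$$
d=\frac{\sqrt K}{|\chi(\omega)|}=\frac{w_p(\omega)}{\sqrt K},\qquad N=\lceil\omega^{10}\rceil,\qquad a=\frac{2\pi d}{\omega}.
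$$
Eventually $1/|\chi(\omega)|\le d\le\omega^2$. Moreover,
$$
d\,\omega^{-p}\to0,\qquad d\,\omega^{-2}\log\omega\to0. \tag{13}
$$
We look for numbers $\iota_l\in\{0,1\}$ such that the sequence
$$
b_l=\frac{2\pi}\omega\Big(\frac dN-\iota_l\Big),\qquad1\le l<3N,
$$
is small in the norm $\|b\|_*=(\sum_l|b_l|^p)^{1/p}+\max_{|z|=1}|\sum_lb_lz^l|$.

Following the method of Salem and Zygmund [16], draw the $\iota_l$ independently with mean $d/N$, and let $Q(z)=\sum_l(d/N-\iota_l)z^l$. For $|z|=1$, the real and imaginary parts of $Q(z)$ are sums of independent centered variables bounded by 1, with total variance at most $3d$. By Bernstein's inequality [3], each exceeds $\sqrt{6dx}+x$ in modulus with probability at most $2e^{-x}$. Take $x=2\log N$ and a union bound over $40N$ equally spaced points of the circle.

Since $\max|Q'|\le3N\max|Q|$ on the circle, the maximum of $|Q|$ is at most twice its maximum over these points. Thus, with probability tending to one,
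$$
\max_{|z|=1}|Q(z)|\le C\big(\sqrt{d\log\omega}+\log\omega\big).
$$
By Markov's inequality, $\sum_l|d/N-\iota_l|^p\le\sum_l|d/N-\iota_l|\le12d$ with probability at least $1/2$. Fix a realization with both properties. By (13), $\|b\|_*\to0$.

Write $\chi(\omega)=|\chi(\omega)|e^{i\vartheta}$ and take
$$
\phi(y)=\frac{\sin(\omega y-\vartheta)}{\omega|\chi(\omega)|}.
$$
Then $E\phi'(\varepsilon_0)=1$. The function $\phi$ has period $2\pi/\omega$ and the $V_t$ are integers. Hence the $\iota_l$ drop out, and (14) holds. Finally,
$$
\frac{\|\phi(\varepsilon_0)\|_2}{av}\le\frac1{2\pi v\sqrt K},\qquad
\frac{2\|\phi'\|_\infty+av\|\phi''\|_\infty}{\sqrt N}\le\frac{2+2\pi vd}{|\chi(\omega)|\sqrt N}\le\frac C\omega .
$$
Thus (15) holds, and Lemma 4 gives the required $\lambda$. Compactness of $H_1$ follows from (3). ■

*Remark 1:* The obstruction comes from the discreteness of the inner signal. Suppose that $J<\infty$ and that the law of $V_0$ satisfies a Poincaré inequality, as a uniform law does. In the notation of Theorem 1, the Cramér–Rao inequality gives $|\nabla F(x)|^2\le J\|A\|^2\operatorname{var}_x\phi$. Since Poincaré inequalities tensorize, (5) holds with $\|A\|$ in place of $\kappa_p(A)$; for Gaussian noise compare [10]. Hence $\rho(n)\le Ch_n$. So, when $J<\infty$, the subsystem and noise of Theorem 4 give $\rho$-mixing data once the relay is replaced by a characteristic with $m(U_0)$ uniform.

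## VI. Examples

*Example 1:* Let $m(u)=\operatorname{sgn}u$, with a symmetric input density, and let $\lambda_k=a^k$, $0<a\le1/2$. This is the system discussed in [7], whose noise-free output is not strongly mixing [1]. Here $h_n=a^n/(1-a^2)$. For any noise with $J<\infty$, however small its variance, Theorem 3 shows that $\alpha(n)$ and $\rho(n)$ are of exact order $a^n$.

*Example 2:* Let $m$ be bounded, $J<\infty$ and $\lambda_k=(k+1)^{-\gamma}$, $\gamma>1/2$. Testing $H_n$ on constant vectors of length $n$ gives $h_n\ge n\lambda_{3n}$. Thus the data are strongly mixing if and only if $\gamma>1$, and then $\alpha(n)$ is of exact order $n^{1-\gamma}$.

Now multiply the $\lambda_k$ by the Rudin–Shapiro signs, whose polynomials of degree $n$ are $O(\sqrt n)$ on the circle [15]. Summation by parts and (3) show that $h_n$ is of exact order $n^{1/2-\gamma}$. With 2-smooth noise, so is $\alpha(n)$, for every $\gamma>1/2$. This includes subsystems that are not stable.

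*Example 3:* Let $m$ be the relay of Example 1. For $1<s<2$, let the noise density be proportional to
$$
e^{-x^2/2}\Big(2+\sum_{k\ge1}2^{-sk}\cos2^kx\Big).
$$
The factor in parentheses lies between 1 and 3, and its derivative is bounded and Hölder continuous of order $s-1$. Its square root has the same regularity, so the noise is $s$-smooth. All terms in the Fourier transform of the density are nonnegative, whence $\chi(2^k)\ge c\,2^{-sk}$.

By Theorems 3 and 4, for $1\le p\le 2$, *compactness of $H_1$ implies strong mixing for all $\lambda\in\ell^p$ if and only if $p\le s$.* Hence $p$-smoothness in Theorem 3 cannot be replaced by smoothness of any lower order.

## VII. Final Remarks

For a stable subsystem with a bounded characteristic, noise with finite Fisher information removes the obstacle to mixing noted in [7]. No rate of decay of the impulse response and no invertibility are needed. Beyond stability, the smoothness required of the noise increases with the summability exponent of the response and reaches two derivatives at $\ell^2$.

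For $p=1$ our condition on the noise is necessary and sufficient. For $p>1$ the exponent is sharp within the scale (4), but Theorems 3 and 4 do not decide every individual density. For instance, with Laplace noise the Hankel criterion holds on $\ell^{3/2}$, and we do not know whether it holds on $\ell^2$. Theorems 1 and 2 and the bound (11) do not cover unbounded characteristics.

## Appendix A

Put $\mu(x)=\min(x^2,|x|)$.

**Lemma 2:** For $z,r\ge0$ and $\Theta(z)=(z-1)/(z+1)$,
$$
|\Theta(zr^2)-\Theta(z)|\le2|r-1|,
$$
$$
\big|\Theta(zr^2)-\Theta(z)-(1-\Theta^2(z))(r-1)\big|\le6\mu(r-1).
$$

*Proof:* The case $z=0$ is trivial. Otherwise, the first claim follows from
$$
\Theta(zr^2)-\Theta(z)=\frac{2z(r^2-1)}{(zr^2+1)(z+1)},\qquad(zr^2+1)(z+1)\ge z(r+1)^2 .
$$
It bounds the left side of the second claim by $3|r-1|$, which is at most $6(r-1)^2$ when $r<1/2$. The function $r\mapsto\Theta(zr^2)=\tanh(\frac12\log z+\log r)$ has derivative $1-\Theta^2(z)$ at $r=1$, and its second derivative is bounded by 8 for $r\ge1/2$. Taylor's formula gives the bound $4(r-1)^2$ in that range. ■

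**Lemma 3:** Let the noise be $p$-smooth, and put $r_b=q(\varepsilon_0-b)/q(\varepsilon_0)$ and $Z=-q'(\varepsilon_0)/q(\varepsilon_0)$. Then $\|Z\|_2\le\|q'\|_2$ and, for all real $b$,
$$
\|r_b-1\|_2\le\|q'\|_2|b|,\qquad\|r_b-1-bZ\|_2\le L|b|^p,\qquad\|\mu(r_b-1)\|_2\le C|b|^p.
$$

*Proof:* Since $\varepsilon_0$ has density $q^2$, the bound on $Z$ is immediate. The next two bounds follow from $q(x-b)-q(x)=-\int_0^bq'(x-u)\,du$, Minkowski's inequality and (4). As $\mu(x+y)\le4\mu(x)+2|y|$, it remains to show that $\|\mu(bZ)\|_2\le C|b|^p$.

For $p=1$, use $\mu(x)\le|x|$.

Let $1<p<2$. Since $r_b\ge0$, the event $bZ\le-2$ forces $r_b-1-bZ\ge1$, so it has probability at most $L^2|b|^{2p}$. Taking $b=\pm2/x$ gives $P(|Z|\ge x)\le2L^2(2/x)^{2p}$. Therefore
$$
E\mu^2(bZ)\le2L^2(2|b|)^{2p}\Big(\int_0^14x^{3-2p}\,dx+\int_1^\infty2x^{1-2p}\,dx\Big),
$$
and both integrals are finite.

For $p=2$, we use an integration by parts of the kind found in [11]. Here $\|q''\|_2\le L$, and $q'$ is bounded and vanishes at infinity. For $\delta>0$,
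$$
I_\delta=\int\frac{q'^4}{(q+\delta)^2}=3\int\frac{q'^2q''}{q+\delta}\le3L\,I_\delta^{1/2}.
$$
Letting $\delta\downarrow0$ gives $EZ^4\le9L^2$. Since $\mu(x)\le x^2$, the proof is complete. ■

## Appendix B

The following lemma builds the non-mixing systems in Theorems 2 and 4.

**Lemma 4:** Let $\|\cdot\|_*$ be a norm on finitely supported sequences that dominates the $\ell^2$ norm. For $k\ge1$, let $a_k>0$, let $N_k\to\infty$ be integers, and let $b^k$ be supported in $\{1,\dots,3N_k-1\}$ with $\|b^k\|_*\to0$. Let $\phi_k$ be bounded, with two bounded continuous derivatives and $E\phi_k'(\varepsilon_0)=1$. Suppose that, almost surely, for $N_k\le i<2N_k$,
$$
\phi_k\Big(\varepsilon_i+\sum_{j\ge1}b^k_{i+j}V_{-j}\Big)=\phi_k(\varepsilon_i+W_{k,i}),\qquad W_{k,i}=\frac{a_k}{N_k}\sum_{j=1}^{3N_k-1-i}V_{-j}, \tag{14}
$$
and that
$$
D_k=\frac{\|\phi_k(\varepsilon_0)\|_2}{a_kv}+\frac{2\|\phi_k'\|_\infty+a_kv\|\phi_k''\|_\infty}{\sqrt{N_k}}\to0. \tag{15}
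$$
Then, after passing to a subsequence, $\sum_k\|b^k\|_*\le1$, and the system with $\lambda_0=1$ and $\lambda_l=\sum_kb^k_l$, $l\ge1$, has $\alpha(n)=1/4$ for all $n$.

*Proof:* All sums over $i$ run over $N_k\le i<2N_k$. Put
$$
\xi_k=N_k^{-1/2}\sum_iW_{k,i}=\sum_{j\ge1}x_{k,j}V_{-j}.
$$
Then $0\le x_{k,j}\le a_kN_k^{-1/2}$, with equality on the right for $j\le N_k$. Hence $\|\xi_k\|_2\ge a_kv$, and $\xi_k/\|\xi_k\|_2$ is asymptotically standard normal by Lindeberg's theorem.

Let
$$
G_k=N_k^{-1/2}\sum_i\big(\phi_k(\varepsilon_i+W_{k,i})-E\phi_k(\varepsilon_0)\big).
$$
By Taylor's formula, $G_k-\xi_k$ is the sum of
$$
N_k^{-1/2}\sum_i\big(\phi_k(\varepsilon_i)-E\phi_k(\varepsilon_0)\big),\qquad N_k^{-1/2}\sum_i\big(\phi_k'(\varepsilon_i)-1\big)W_{k,i},
$$
and a remainder bounded by $\frac12N_k^{-1/2}\|\phi_k''\|_\infty\sum_iW_{k,i}^2$. Each of the two displayed sums has uncorrelated centered terms, and $EW_{k,i}^2\le2a_k^2v^2/N_k$. It follows that
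$$
E|G_k-\xi_k|\le a_kv\,D_k. \tag{16}
$$

Pass to a subsequence, renumbered, with $N_{k+1}\ge3N_k$ and
$$
\|b^l\|_*\le2^{-l}\min\Big\{1,\ \min_{k<l}\frac{a_k}{\sqrt{N_k}\,\|\phi_k'\|_\infty}\Big\}.
$$
For the resulting system, let $\widetilde G_k=N_k^{-1/2}\sum_i(\phi_k(R_i)-E\phi_k(\varepsilon_0))$, with $R_i$ as in (2). This variable is $\mathcal F_{[0,\infty)}$-measurable. The sequences $b^l$ with $l<k$ do not enter these $R_i$. Those with $l>k$ change each $R_i$ by at most $v\sum_{l>k}\|b^l\|_*$ in $L_2$. By (14), therefore,
$$
E|\widetilde G_k-G_k|\le2^{-k}a_kv. \tag{17}
$$

Fix $n$ and let $\widetilde\xi_k=\sum_{j\ge n}x_{k,j}V_{-j}$. This variable is $\mathcal F_{(-\infty,-n]}$-measurable, and $\|\widetilde\xi_k-\xi_k\|_2\le a_kv\sqrt{n/N_k}$. With (16) and (17), we find that $(\widetilde\xi_k,\widetilde G_k)/\|\xi_k\|_2$ converges in law to $(\zeta,\zeta)$, where $\zeta$ is standard normal. Consequently
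$$
P(\widetilde\xi_k>0,\ \widetilde G_k>0)-P(\widetilde\xi_k>0)\,P(\widetilde G_k>0)\to\tfrac14,
$$
which is the largest possible value of $\alpha(n)$. ■
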